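# EQUALIZING STRATEGIES AND THE GAME OF Y IN ZERO-SUM GAMES FOR MULTI-PARAMETER PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players pull the arms of a $d$-parameter process in turn, and the payoff does not depend on who made which pull. We show that either player alone can fix the expected payoff, from above and below at once, to within the size of a single reward, and we find the best constants. For non-random payoffs the limit value is consequently a quasi-state in the sense of Aarnes. With three arms the value is given by the connection rule of the board game Y. With four or more arms no such topological rule exists.

## 1. Introduction

We study how much control over a multi-parameter process is given by every second move. Control of such processes by one player was developed by Mandelbaum–Vanderbei [15] and applied to multi-armed bandits by Mandelbaum [14]. Yoshida [19] introduced the zero-sum game in which two players pull the arms alternately. He characterized by Bellman's equation its first-type value $U_F$, where the maximizer begins, and its second-type value $U_S$, where the minimizer begins.

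In that game a pull of arm $i$ adds $f^i$ to the payoff when the maximizer A makes it, and $-g^i$ when the minimizer B makes it. We take $g^i=-f^i$. The payoff is then the total reward of an ordinary bandit, half of whose pulls belong to an opponent. Optimal strategies bound this payoff on one side only. Our question is whether a player can *dictate* it, and more generally to which sets he can confine the final allocation of pulls. The answers are as follows.

(a) Let all rewards lie in an interval of length $\delta$, and let $\beta$ be the discount rate. Whatever his opponent does, the first mover can confine the expected payoff to an interval of length $\beta\delta/(1+\beta)$, and the second mover can confine it to one of length $\delta/(1+\beta)$. These lengths are best possible. They stay bounded as $\beta\to1$, although the payoff is of order $1/(1-\beta)$. With a fixed horizon, the last mover can fix the expected payoff exactly. Neither independence nor the Markov property is needed.

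(b) For a continuous function $\varphi$ of the final frequencies, exactly one level set of $\varphi$ can be enforced in a long game. The limit value $\zeta$ therefore satisfies $\zeta(\theta\circ\varphi)=\theta(\zeta(\varphi))$ for every continuous $\theta$, monotone or not.

(c) With three arms, the allocations in which no arm receives more than half of the pulls form a triangle. A set can be enforced if and only if it contains a connected subset of this triangle touching all three sides. This is the winning condition of the game of Y. It gives the value for every non-random payoff and every even horizon, to within one reward.

(d) For $d\ge4$, enforceability is not a topological property. The least dimension of a piecewise smooth enforceable set is $\lfloor (d-1)/2\rfloor$. Nevertheless there are enforceable continua of dimension one for every $d\ge3$.

Strategies which fix a payoff unilaterally were found for the repeated prisoner's dilemma by Boerlijst–Nowak–Sigmund [7] and Press–Dyson [16]. We construct ours from promised continuation values, a device of Abreu–Pearce–Stacchetti [3]. Games in which the order of moves does not affect the state have been studied for other purposes by Venel [17] and Cardona-Tobón–Sturm–Swart [8].

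Enforceability is a case of the weak approachability of Blackwell [6]. Hou [12] treated $2\times2$ games with payoffs in the plane. Vieille [18] proved in general that a closed set is either weakly approachable or weakly excludable, the alternative being decided by the value of a differential game. Result (c) decides it geometrically, for every closed set, in the $3\times3$ game considered here. It also solves a Hamilton–Jacobi equation without the convexity of the Hamiltonian or of the data required by Hopf's formulas (Bardi–Evans [4]). Quasi-states are due to Aarnes [1], and the reduction of the game of Y used below is due to Schensted (see [11]). To our knowledge (a)–(d) are new.

Sections 2.1 and 2.2 set up the game, Section 2.3 compares the two types, and Section 2.4 proves (a). Sections 3.1, 3.2 and 3.3 prove (b), (c) and (d) respectively.

## 2. Zero-sum Games with a Common Reward

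### 2.1. Processes and strategies

Let $d\ge2$ and $T=\mathbf N^d$, where $\mathbf N=\{0,1,\dots\}$. Write $e_i$ for the unit vectors, and put $|x|=\sum_i|x^i|$ for $x\in\mathbf R^d$. All distances refer to this norm.

Let $(\mathcal F_s)_{s\in T}$ be an increasing family of complete $\sigma$-fields on a probability space, with $\mathcal F_0$ trivial. A *process* is a family $Z=(Z_s)_{s\in T}$ in which each $Z_s$ is bounded and $\mathcal F_s$-measurable. Relations between random variables hold almost surely. Define

$$(P_iZ)_s=E[Z_{s+e_i}\mid\mathcal F_s],\qquad AZ=\max_iP_iZ,\qquad BZ=\min_iP_iZ .$$

These operators are monotone, and the tower property gives

$$P_iP_j=P_jP_i. \tag{2.1}$$

A *history* of length $t$ is a sequence $h$ of $t$ arms. Its vector of counts is $s(h)\in T$, and $hi$ denotes $h$ followed by $i$. The first mover acts at histories of even length and the second mover at those of odd length.

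A *strategy* assigns to each history $h$ of its owner an $\mathcal F_{s(h)}$-measurable probability vector $(\rho_h^1,\dots,\rho_h^d)$. It is *pure* if all these vectors are unit vectors. A pair of strategies determines weights $\mu_\emptyset=1$ and $\mu_{hi}=\mu_h\rho_h^i$, where $\mu_h$ is the conditional probability of $h$ given the whole process. We write $\gamma(t)$ for the vector of counts after $t$ pulls, so that

$$E[Z_{\gamma(t)}]=\sum_{h\text{ of length }t}E[\mu_hZ_{s(h)}].$$

### 2.2. Expected rewards and values

Fix a process $Z$ and a probability distribution $(p_n)_{n\ge1}$, the law of the horizon. We assume that

$$\varepsilon_t=\sum_{n>t}p_n\max_{|s|=n}\|Z_s\|_\infty
\quad\text{and}\quad
\delta=\sup_{s:\,p_{|s|+1}>0}\ \max_{i,j}\|(P_iZ)_s-(P_jZ)_s\|_\infty$$

are finite. The expected payoff is

$$V=\sum_{n\ge1}p_nE[Z_{\gamma(n)}].$$

The game of [19] with $g=-f$ is the case

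$$Z_s=\sum_{i=1}^d\sum_{k=1}^{s^i}f^i(X^i_k),\qquad p_n=(1-\beta)\beta^{n-1}, \tag{2.2}$$

where the $X^i$ are independent Markov chains with fixed initial states. Here $\delta\le\operatorname{osc}f$, where $\operatorname{osc}f=\sup_{i,x}f^i(x)-\inf_{i,x}f^i(x)$.

**LEMMA 1.** *For each history $h$ let $m_h$ be bounded and $\mathcal F_{s(h)}$-measurable. For $h$ of length $t$ with $s(h)=s$, put*

$$y_h^i=E[p_{t+1}Z_{s+e_i}+m_{hi}\mid\mathcal F_s].$$

*For any pair of strategies, the numbers*

$$G_t=\sum_{n=1}^tp_nE[Z_{\gamma(n)}]+\sum_{h\text{ of length }t}E[\mu_hm_h]$$

*satisfy*

$$G_{t+1}-G_t=\sum_{h\text{ of length }t}E\Big[\mu_h\Big(\sum_i\rho_h^iy_h^i-m_h\Big)\Big].$$

PROOF. The weight $\mu_{hi}=\mu_h\rho_h^i$ is $\mathcal F_{s(h)}$-measurable. Condition the term belonging to $hi$ on $\mathcal F_{s(h)}$. □

Write $(pZ)_s=p_{|s|}Z_s$, with $p_0=0$. Bellman's equations are

$$U^+=A(pZ+U^-),\qquad U^-=B(pZ+U^+). \tag{2.3}$$

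If the weights $p_n$ with $n>N$ are replaced by zero, backward induction solves (2.3). A later truncation changes this solution by at most $\varepsilon_N$. In the limit we obtain a solution with $|U^\pm_s|\le\varepsilon_{|s|}$.

Apply Lemma 1 with $m_h=U^+_{s(h)}$ at the maximizer's turns and $m_h=U^-_{s(h)}$ at the minimizer's. Then $G_t\to V$. The sequence $G_t$ is non-decreasing if the maximizer always attains the maximum in (2.3), and non-increasing if the minimizer always attains the minimum. Hence the two values are

$$U_F=U^+_0,\qquad U_S=U^-_0 .$$

### 2.3. Comparison of the two types

Put $q_t=p_{t+1}+p_{t+3}+p_{t+5}+\cdots$. Then $q_0$ is the probability that the first mover makes the last pull, and $q_1=1-q_0$.

**LEMMA 2.** *For $|s|=t$,*

(i) $-\delta q_{t+1}\le U^+_s-U^-_s\le\delta q_t$,

(ii) $A(pZ+U^+)_s-B(pZ+U^-)_s\le\delta(q_t+2q_{t+1})$.

PROOF. Let $D_t=\max_{|s|=t}\operatorname{ess\,sup}(U_s^+-U_s^-)$. Using (2.3) twice and the monotonicity of the $P_i$, we get

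$$U^+_s\le\max_i\min_j\big[p_{t+1}P_iZ+P_iP_j(pZ+U^+)\big]_s,$$

$$U^-_s\ge\min_j\max_i\big[p_{t+1}P_jZ+P_jP_i(pZ+U^-)\big]_s .$$

By (2.1), each entry of the first matrix exceeds the same entry of the second by at most $p_{t+1}\delta+D_{t+2}$. Since $\max\min\le\min\max$, it follows that

$$D_t\le p_{t+1}\delta+D_{t+2}.$$

As $D_t\to0$, we obtain $D_t\le\delta q_t$. In the other direction, (2.3) gives

$$U^-_s-U^+_s\le P_1(pZ+U^+)_s-P_1(pZ+U^-)_s\le D_{t+1}\le\delta q_{t+1}.$$

This proves (i).

By (i) at level $t+1$, we have $A(pZ+U^+)_s\le U^+_s+\delta q_{t+1}$ and $B(pZ+U^-)_s\ge U^-_s-\delta q_{t+1}$. Subtracting and using (i) at level $t$ gives (ii). □

### 2.4. Existence of equalizing strategies

Choose one of the players and call him the *controller*. Let $q$ be the probability that his opponent makes the last pull. Thus $q=q_1$ if he moves first, and $q=q_0$ if he moves second. Put

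$$(H_s,L_s)=\begin{cases}(U^+_s,U^-_s)&\text{if the controller moves at }s,\\ (U^-_s,U^+_s)&\text{otherwise.}\end{cases}$$

So $H$ is the value when he maximizes and $L$ is the value when he minimizes. In particular $\{H_0,L_0\}=\{U_F,U_S\}$.

**THEOREM 1.** *Let $w\ge\delta q$. The interval $[L_0-w,H_0]$ is not empty. The controller has a strategy such that*

$$a\le V\le a+w\quad\text{against every strategy of the opponent}$$

*if and only if $a\in[L_0-w,H_0]$. If $w\ge\delta(1+q)$, this strategy can be taken pure.*

PROOF. The opponent can ensure $V\le H_0$, and he can also ensure $V\ge L_0$. So the condition on $a$ is necessary.

By Lemma 2(i), $L_s-H_s\le\delta q$ for all $s$. Hence the random intervals $J_s=[L_s-w,H_s]$ are not empty. Let $a\in J_0$. We construct the strategy together with variables $m_h\in J_{s(h)}$, starting from $m_\emptyset=a$.

Suppose that $m_h$ is given, and let $s=s(h)$. Put

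$$l_i=P_i(pZ+L)_s-w,\qquad u_i=P_i(pZ+H)_s,\qquad I_i=[l_i,u_i].$$

Every $\mathcal F_s$-measurable $y\in I_i$ can be realized as the variable $y_h^i$ of Lemma 1. Indeed, write $y=\lambda u_i+(1-\lambda)l_i$ with an $\mathcal F_s$-measurable $\lambda\in[0,1]$, and set

$$m_{hi}=\lambda H_{s+e_i}+(1-\lambda)(L_{s+e_i}-w)\in J_{s+e_i}.$$

It is therefore enough to choose the $y_h^i\in I_i$.

At a turn of the opponent, (2.3) says that $H_s=\min_iu_i$ and $L_s-w=\max_il_i$. Thus $J_s=\bigcap_iI_i$, and we take $y_h^i=m_h$ for all $i$.

At a turn of the controller, $H_s=\max_iu_i$ and $L_s-w=\min_il_i$. Let $i$ and $j$ be the least indices attaining this maximum and this minimum, and write $m_h=\alpha u_i+(1-\alpha)l_j$ with $\alpha\in[0,1]$.

- Where $i\ne j$, he pulls $i$ with probability $\alpha$ and $j$ with probability $1-\alpha$. We take $y_h^i=u_i$ and $y_h^j=l_j$.
- Where $i=j$, he pulls this arm, and we take $y_h^i=m_h$.

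For each unused arm $k$ take $y_h^k=u_k$.

Suppose that $w\ge\delta(1+q)$. At a turn of the controller, with $t=|s|$, we have $q_t+2q_{t+1}\le1+q$. Lemma 2(ii) then gives $\max_il_i\le\min_iu_i$. The intervals $I_i$ have a common point, so their union is $J_s$. In this case he instead pulls the least $i$ with $m_h\in I_i$, and we take $y_h^i=m_h$. This strategy is pure.

In all cases $\sum_i\rho_h^iy_h^i=m_h$, whatever the opponent does. Lemma 1 gives $G_t=a$ for every $t$. Since $-w-\varepsilon_t\le m_h\le\varepsilon_t$ for $h$ of length $t$, letting $t\to\infty$ gives $a\le V\le a+w$. □

**COROLLARY 1.** *With a fixed horizon, the player who moves last can make the expected payoff equal to any prescribed number between $U_F$ and $U_S$, against every strategy of the opponent. He can do this for no other number.*

PROOF. Take $q=w=0$ in Theorem 1. □

**COROLLARY 2.** *In the game* (2.2),

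$$-\frac{\beta\delta}{1+\beta}\le U_F-U_S\le\frac{\delta}{1+\beta}.$$

*The first mover can confine $V$ to an interval of length $\beta\delta/(1+\beta)$, and the second mover can confine it to one of length $\delta/(1+\beta)$. None of these constants can be improved.*

PROOF. Here $q_0=1/(1+\beta)$ and $q_1=\beta/(1+\beta)$, so Lemma 2 and Theorem 1 give the bounds. Any interval to which the controller confines $V$ has length at least $L_0-H_0$. It therefore suffices to attain both bounds for $U_F-U_S$. We use two arms, with $\delta=1$.

If the arms pay the constants $1$ and $0$, then $Z_s=s^1$ and $U_F-U_S=q_0$.

If both arms pay $1,0,1,0,\dots$, then $Z_s$ equals $|s|/2$ plus half the number of odd coordinates of $s$. This number is $1$ at odd times. At each positive even time it is $0$ or $2$, as the second mover chooses. Hence $U_S-U_F=q_1$. □

The assumption $g=-f$ cannot be dropped. If $f=0$, $g^1=0$ and $g^2=1$, then A has no influence on the payoff, while B can vary it by at least $\beta/(1-\beta^2)$.

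## 3. The Optimal Values and the Enforceable Sets

In this section the horizon is $2n$, that is, $n$ rounds of two pulls. Except in Corollary 3, the payoff $Z$ is non-random and the filtration is trivial. Then

$$U_F=((AB)^nZ)_0,\qquad U_S=((BA)^nZ)_0,\qquad 0\le U_S-U_F\le\delta. \tag{3.1}$$

### 3.1. The limit value

Let $\Delta$ be the convex hull of $e_1,\dots,e_d$. The final frequencies $\gamma(2n)/n$ lie in $2\Delta$. For $\varphi\in C(2\Delta)$, let $a_n(\varphi)$ and $b_n(\varphi)$ be the values $U_F$ and $U_S$ for the payoff $\varphi(\gamma(2n)/n)$. Limits of such values are familiar from differential games (compare [18]). Here there is a short direct proof of convergence.

**LEMMA 3.** *The sequences $a_n(\varphi)$ and $b_n(\varphi)$ have a common limit $\zeta(\varphi)$.*

PROOF. Both values are $1$-Lipschitz in $\varphi$ for the supremum norm. We may therefore assume that $\varphi$ is $\ell$-Lipschitz on all of $\mathbf R^d$.

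For compact $K$ put $A_K\psi(x)=\max_{y\in K}\psi(x+y)$, and define $B_K$ in the same way with the minimum. These operators are monotone, preserve the Lipschitz bound, and satisfy

$$A_KA_{K'}=A_{K+K'},\qquad B_KB_{K'}=B_{K+K'},\qquad A_KB_{K'}\le B_{K'}A_K .$$

Let $K=\{e_1/n,\dots,e_d/n\}$ and $K'=K/k$. The $k$-fold sum of $K'$ contains $K$ and lies in $\Delta/n$. Therefore

$$(B_{K'}A_{K'})^k\le B_{K'}^kA_{K'}^k\le B_KA_{\Delta/n}. \tag{3.2}$$

Put $D=A_{(d/n)\Delta}$. Every point of $\frac{d+1}{n}\Delta$ has a coordinate at least $1/n$, so $\frac dn\Delta+\frac1n\Delta=\frac dn\Delta+K$. Hence

$$DB_KA_{\Delta/n}\le B_KDA_{\Delta/n}=B_KA_KD,$$

and by induction $D(B_KA_{\Delta/n})^n\le(B_KA_K)^nD$.

For an $\ell$-Lipschitz function $\psi$ we have $|D\psi-\psi|\le d\ell/n$. With (3.2) this gives $b_{nk}\le b_n+2d\ell/n$. Applying the same inequality to $-\varphi$ gives $a_{nk}\ge a_n-2d\ell/n$. By (3.1), $0\le b_n-a_n\le2\ell/n$ for every $n$.

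Consequently $|b_{nk}-b_n|\le(2d+2)\ell/n$. Comparing both $b_n$ and $b_k$ with $b_{nk}$ shows that $(b_n)$ is a Cauchy sequence, and $(a_n)$ has the same limit. □

Call a non-empty closed set $W\subset2\Delta$ *enforceable* if, for every $\eta>0$ and all large $n$, the second mover has a pure strategy ensuring

$$\operatorname{dist}(\gamma(2n)/n,W)\le\eta .$$

This means that $\zeta(\operatorname{dist}(\cdot,W))=0$. By Lemma 3 the first mover can enforce exactly the same sets, and he can stay a positive distance away from any other closed set. A first mover's strategy is also available when the two pulls of a round are simultaneous. Thus the enforceable sets are the weakly approachable sets of the matrix game with vector payoffs $e_i+e_j$.

**LEMMA 4.**

(i) *If $W$ is enforceable, then $\min_W\varphi\le\zeta(\varphi)\le\max_W\varphi$.*

(ii) *Any two enforceable sets meet.*

(iii) *The intersection of a chain of enforceable sets is enforceable.*

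PROOF. For (i), either the maximizer or the minimizer may enforce $W$. For (ii), apply (i) to the distance from the second set. For (iii), every neighbourhood of the intersection contains a member of the chain, by compactness. □

**THEOREM 2.** *For every $\varphi\in C(2\Delta)$, the set $\{\varphi=\zeta(\varphi)\}$ is enforceable, and no other level set of $\varphi$ is. Consequently*

$$\zeta(\theta\circ\varphi)=\theta(\zeta(\varphi))\quad\text{for every continuous }\theta:\mathbf R\to\mathbf R, \tag{3.3}$$

*and every enforceable set contains a connected enforceable set.*

PROOF. First let $\varphi$ be $\ell$-Lipschitz. Apply Theorem 1 to the second mover, with $q=0$, $w=2\ell/n$ and $a=a_n(\varphi)$. He obtains a pure strategy under which

$$a_n(\varphi)\le\varphi(\gamma(2n)/n)\le a_n(\varphi)+2\ell/n$$

against every sequence of pulls.

By uniform approximation, for any continuous $\varphi$ and any $\eta>0$ he can ensure $|\varphi(\gamma(2n)/n)-\zeta(\varphi)|\le\eta$ when $n$ is large. By compactness, the level set is non-empty and enforceable. Its uniqueness follows from Lemma 4(ii), and (3.3) follows from Lemma 4(i).

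By Lemma 4(iii) and Zorn's lemma, every enforceable set contains a minimal one, $W$. Suppose that $W$ is the disjoint union of non-empty closed sets $W_0$ and $W_1$. Choose a continuous $\varphi$ with $\{\varphi=0\}=W_0$ and $\{\varphi=1\}=W_1$. Its enforceable level set meets $W$, so it is $W_0$ or $W_1$. This contradicts minimality. □

A positive normalized functional which is linear on each algebra $\{\theta\circ\varphi:\theta\text{ continuous}\}$ is called a *quasi-state* [1]. By (3.3), $\zeta$ is one. The identity (3.3) is an analogue of the relabelling invariance of level-set flows in Evans–Spruck [10].

For $d=2$, answering each pull with the other arm gives $\zeta(\varphi)=\varphi(1,1)$. For $d\ge3$ the functional is not linear. Indeed $\zeta(x^i)=1$ for each $i$, since one player can always pull $i$ and the other can always avoid it, whereas $\sum_ix^i=2$.

### 3.2. Three arms and the game of Y

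Let $d=3$, and put $v_1=e_2+e_3$, $v_2=e_1+e_3$, $v_3=e_1+e_2$. Consider the triangular board

$$T_n=\{s\in T:\ |s|=2n,\ s^i\le n\text{ for all }i\}=\Big\{\sum_ik^iv_i:\ k\in\mathbf N^3,\ |k|=n\Big\}.$$

Its $i$-th *side* is $\{s^i=n\}$, or equivalently $\{k^i=0\}$. Two points are adjacent if they differ by some $e_i-e_j$ with $i\ne j$. A *Y* is a connected subset of $T_n$ meeting all three sides. Define

$$(MZ)_s=\operatorname{median}(Z_{s+v_1},Z_{s+v_2},Z_{s+v_3}).$$

The next lemma is Schensted's reduction applied to level sets. We include its proof.

**LEMMA 5.** *With $C$ ranging over the Y's in $T_n$,*

$$(M^nZ)_0=\max_C\min_{s\in C}Z_s=\min_C\max_{s\in C}Z_s. \tag{3.4}$$

PROOF. We use the coordinates $k$, in which adjacency has the same form. Let $r\ge1$. For $k\in T_{r-1}$ put $\tau(k)=\{k+e_1,k+e_2,k+e_3\}\subset T_r$. For $W\subset T_r$, let $W'$ consist of those $k$ for which at least two points of $\tau(k)$ lie in $W$. We claim that $W$ contains a Y if and only if $W'$ does.

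Let $C\subset W$ be a Y. It has at least two points, since no point of $T_r$ lies on all three sides. For adjacent $z,z'\in C$, the coordinatewise minimum $z\wedge z'$ lies in $W'$. Let $C'$ be the set of these minima. Two edges with a common endpoint $z$ give points $z-e_i$ and $z-e_j$, which are equal or adjacent. So $C'$ is connected. If $z^i=0$, any edge at $z$ gives a point on the $i$-th side. Thus $C'$ is a Y.

Conversely, let $C'\subset W'$ be a Y, and put $C=\bigcup_{k\in C'}(\tau(k)\cap W)$. Each set in this union is connected. Suppose that $k$ and $k'=k+e_i-e_j$ lie in $C'$, and let $l$ be the third index. If the common point $k+e_i=k'+e_j$ lies in $W$, the two corresponding sets meet. Otherwise they contain the adjacent points $k+e_l$ and $k'+e_l$. So $C$ is connected. If $k^i=0$, two points of $\tau(k)$ lie on the $i$-th side, and at least one of them is in $W$. This proves the claim.

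The single point of $T_0$ is a Y. Applying the claim $n$ times, we see that $\{s\in T_n:Z_s\ge c\}$ contains a Y exactly when $(M^nZ)_0\ge c$. This is the first equality. The second follows on replacing $Z$ by $-Z$. □

Denote the number (3.4) by $Y_n(Z)$.

**THEOREM 3.** *For three arms, any non-random payoff $Z$ and any $n$,*

$$Y_n(Z)-\delta\le U_F\le Y_n(Z)\le U_S\le Y_n(Z)+\delta .$$

PROOF. The median of three numbers is both the largest of their pairwise minima and the smallest of their pairwise maxima. Therefore

$$(MZ)_s=\max_i\min_{j\ne i}Z_{s+e_i+e_j}=\min_i\max_{j\ne i}Z_{s+e_i+e_j}.$$

Allowing $j=i$ gives $AB\le M\le BA$. By monotonicity, $(AB)^n\le M^n\le(BA)^n$. Now use Lemma 5 and (3.1). □

The proof also shows that both values equal $Y_n(Z)$ exactly if the two pulls of a round are required to be different.

**COROLLARY 3.** *Consider three arms with $Z$ as in* (2.2), *played for $2n$ undiscounted pulls. Let $F^i(k)$ be the expected total reward of the first $k$ pulls of arm $i$. Then $U_F$ and $U_S$ differ from*

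$$\max_C\ \min_{s\in C}\ \big(F^1(s^1)+F^2(s^2)+F^3(s^3)\big)$$

*by at most $\operatorname{osc}f+E\max_{|s|=2n}|Z_s-EZ_s|$. The last term may be omitted if the conditional mean of each reward, given the past of its arm, is non-random.*

PROOF. Replacing $Z_s$ by $EZ_s$ changes every expected payoff by at most the last term. By (2.3), the values for a non-random payoff do not depend on the filtration, so Theorem 3 applies. Under the extra assumption, $N=Z-EZ$ satisfies $P_iN=N$ for all $i$, and $N_0=0$. Adding $N$ therefore changes neither value in (3.1). □

We now pass to the limit. Put

$$\Theta=\{x\in2\Delta:\ x^i\le1\text{ for all }i\}.$$

For $d=3$ this is the triangle with corners $v_1,v_2,v_3$. Let $\mathcal Y$ be the family of compact connected subsets of $\Theta$ meeting all three sides.

**THEOREM 4.** *Let $d=3$. A closed set $W\subset2\Delta$ is enforceable if and only if it contains a member of $\mathcal Y$. Moreover*

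$$\zeta(\varphi)=\max_{C\in\mathcal Y}\min_C\varphi=\min_{C\in\mathcal Y}\max_C\varphi, \tag{3.5}$$

*and $\zeta(\varphi)$ is the only number $c$ for which $\{\varphi=c\}$ contains a member of $\mathcal Y$.*

PROOF. Apply Theorem 3 to $Z_s=\operatorname{dist}(s/n,W)$. It shows that $W$ is enforceable if and only if there are Y's $C_n\subset T_n$ with

$$\max_{s\in C_n}\operatorname{dist}(s/n,W)\to0 .$$

Given such sets, take a subsequential Hausdorff limit of $C_n/n$. It lies in $W\cap\Theta$ and meets all three sides. It is connected, because $C_n/n$ is connected by steps of length $2/n$.

Conversely, let $C\in\mathcal Y$ lie in $W$. Triangulate $\Theta$ in the standard way with vertex set $T_n/n$, and collect the vertices of all closed cells that meet $C$. These cells have connected union, and two cells that meet share a vertex. A cell that meets a side has a vertex on that side. After multiplication by $n$ the collected vertices therefore form a Y, and before it they lie within $2/n$ of $C$. This proves the first assertion.

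Lemma 4(i) now gives $\min_C\varphi\le\zeta(\varphi)\le\max_C\varphi$ for all $C\in\mathcal Y$. By Theorem 2, the level set $\{\varphi=\zeta(\varphi)\}$ contains a member of $\mathcal Y$, and no other level set does. □

For example, either player can steer the frequencies onto the inscribed circle of $\Theta$. Neither can steer them into a smaller concentric disc.

A compact connected subset of $\Theta$ containing two corners is enforceable. A closed set is not enforceable if its complement in $\Theta$ is connected and contains two corners, since that complement contains an arc joining them. This majority rule is the one defining the three-point quasi-state of Aarnes ([2]; see also [9]). So that quasi-state is the limit value of the three-armed game.

**COROLLARY 4.** *Let $u_0$ be bounded and uniformly continuous on $\mathbf R^3$. The bounded viscosity solution of*

$$\partial_tu=\max_i\partial_iu+\min_i\partial_iu,\qquad u(\cdot,0)=u_0,$$

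*is*

$$u(x,t)=\max_{C\in\mathcal Y}\min_{y\in C}u_0(x+ty).$$

PROOF. We use the theorem of Barles–Souganidis [5]: a monotone, stable and consistent scheme converges locally uniformly to the viscosity solution, provided that comparison holds between bounded semicontinuous sub- and supersolutions. Comparison holds here, because the Hamiltonian is a Lipschitz function of the gradient alone.

The scheme $M_\eta\psi(x)=\operatorname{median}_k\psi(x+\eta v_k)$ is monotone, commutes with constants, and does not increase the supremum norm. It is consistent because

$$\operatorname{median}_k(\xi\cdot v_k)=\max_i\xi^i+\min_i\xi^i .$$

It attains the initial data uniformly, since $M_\eta^nu_0(x)$ is a value of $u_0$ at distance $2n\eta$ from $x$. Hence $M_{t/n}^nu_0(x)\to u(x,t)$. By Lemma 5, Theorem 3 and (3.5), applied to $\varphi(y)=u_0(x+ty)$, this limit is the stated expression. □

### 3.3. Four or more arms

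Let $d$ be arbitrary again, and put $\mathcal H(\xi)=\max_i\xi^i+\min_i\xi^i$. This function is odd and positively homogeneous. Call an embedded $C^1$ submanifold of $\mathbf R^d$ *oblique* if, at each of its points, the restriction of $\mathcal H$ to the normal space is non-linear.

**LEMMA 6.** *Every $C^1$ submanifold of dimension less than $\lfloor(d-1)/2\rfloor$ is oblique.*

PROOF. Suppose that $\mathcal H(\xi)=\xi\cdot z$ on a subspace $\Lambda$. Let $y_i$ be the orthogonal projection of $e_i-z/2$ on $\Lambda$. Then

$$\max_i\xi\cdot y_i=-\min_i\xi\cdot y_i\quad\text{for all }\xi\in\Lambda .$$

So the convex hull of the $y_i$ is symmetric about $0$. It has at most $d$ vertices, and hence spans a space of dimension at most $\lfloor d/2\rfloor$. The $y_i$ and the projection of $z$ together span $\Lambda$. Thus

$$\dim\Lambda\le\lfloor d/2\rfloor+1=d-\lfloor(d-1)/2\rfloor .$$

The normal spaces in question have larger dimension. □

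**LEMMA 7.** *Given countably many oblique submanifolds, every neighbourhood in $2\Delta$ of an enforceable set contains an enforceable set disjoint from all of them.*

PROOF. *Step 1: escaping from a small piece.* Fix a point of one of the submanifolds, with normal space $\Lambda$. On $\{\xi\in\Lambda:\|\xi\|_\infty=1\}$, the function $\mathcal H$ has a positive uniform distance $\kappa$ from the finite-dimensional space of linear functions. Since $\mathcal H$ is odd, for every $y\in\mathbf R^d$ there is such a $\xi$ with

$$\xi\cdot y+\mathcal H(\xi)\ge\kappa. \tag{3.6}$$

Choose a compact neighbourhood $N$ of the point in the submanifold, so small that

$$|\xi\cdot(z-z')|\le\frac{\kappa}{12}|z-z'|$$

for all $z,z'\in N$ and all these $\xi$. Put $c=\min(1,\kappa/2)$. We claim that for every $x\in\mathbf R^d$ and $\eta>0$ there is an arm $i$ with

$$\operatorname{dist}(x+\eta(e_i+b),N)\ge c\eta\quad\text{for all }b\in\Delta. \tag{3.7}$$

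If $\operatorname{dist}(x,N)>3\eta$, any arm will do. Otherwise take $z\in N$ with $|x-z|\le3\eta$. Choose $\xi$ as in (3.6) for $y=(x-z)/\eta$, and let $i$ maximize $\xi^i$. Then $x'=x+\eta(e_i+b)$ satisfies $\xi\cdot(x'-z)\ge\kappa\eta$.

If $z'\in N$ and $|x'-z'|\le\eta$, then $|z-z'|\le6\eta$, and so

$$|x'-z'|\ge\xi\cdot(x'-z')\ge\kappa\eta/2 .$$

This proves (3.7).

*Step 2: removing one piece.* Let $W$ be enforceable, let $\eta>0$, and put $k=\lfloor\eta n\rfloor$ with $n$ large. For $n-k$ rounds the second mover follows a strategy enforcing $W$ with accuracy $\eta$. The position $x=\gamma(2n-2k)/n$ is then within $3\eta$ of $W$. In each remaining round he pulls the arm given by (3.7) for $x$ and $k/n$. This shows that

$$\{y\in2\Delta:\ \operatorname{dist}(y,W)\le5\eta,\ \operatorname{dist}(y,N)\ge c\eta/2\}$$

is enforceable.

*Step 3: removing all pieces.* Cover the submanifolds by countably many pieces $N_1,N_2,\dots$ as in Step 1. Let $K_0$ be a closed neighbourhood of the given enforceable set, contained in the given neighbourhood.

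Suppose that $K_{l-1}$ is a closed neighbourhood of an enforceable set. By Step 2, its relative interior contains an enforceable set disjoint from $N_l$. Let $K_l\subset K_{l-1}\setminus N_l$ be a closed neighbourhood of that set. By Lemma 4(iii), $\bigcap_lK_l$ is enforceable, and it misses every $N_l$. □

By Theorem 4, for $d=3$ every homeomorphism of $\Theta$ that preserves its faces also preserves enforceability. Part (i) of the next theorem shows that no characterization with this property exists for larger $d$.

**THEOREM 5.**

(i) *If $d\ge4$, there is a homeomorphism of $\Theta$ which maps every face onto itself and carries an enforceable set to a set which is not enforceable.*

(ii) *There is an enforceable convex polytope of dimension $\lfloor(d-1)/2\rfloor$. No enforceable set is covered by countably many $C^1$ submanifolds of smaller dimension.*

(iii) *If $d\ge3$, every neighbourhood of an enforceable set contains a connected enforceable set of topological dimension one.*

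PROOF. Let $k=\lfloor d/2\rfloor$, and put

$$W_1=\{x\in\Theta:\ x^1=x^2,\ x^3=x^4,\ \dots,\ x^{2k-1}=x^{2k}\},$$

$$W_2=\{x\in\Theta:\ x^2=x^3,\ x^4=x^5,\ \dots,\ x^{2k}=x^1\}.$$

The second mover enforces $W_1$ by the usual pairing strategy, answering each arm with its partner. If $d$ is odd, he answers arm $d$ with arms $1$ and $2$ alternately. The set $W_2$ is enforceable in the same way.

(i) Put

$$u=\sum_{i=1}^{2k}(-1)^ie_i,\qquad\chi(x)=\prod_{i=1}^{2k}x^i(1-x^i).$$

The vector field $\chi u$ is tangent to every face of $\Theta$. Its time-one map $\Phi$ is therefore a homeomorphism preserving all faces.

Both $W_1$ and $W_2$ lie in the hyperplane $u\cdot x=0$. A point of $W_1$ with $\chi>0$ is moved off this hyperplane by $\Phi$. A point of $W_1$ with $\chi=0$ is fixed. It is not in $W_2$, because on $W_1\cap W_2$ the first $2k$ coordinates have a common value in $[1/(2k),1/k]\subset(0,1)$. So $\Phi(W_1)$ misses $W_2$, and by Lemma 4(ii) it is not enforceable.

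(ii) The polytope $W_1$ has dimension $\lfloor(d-1)/2\rfloor$. Given countably many submanifolds of smaller dimension, Lemmas 6 and 7 provide an enforceable set which misses all of them. By Lemma 4(ii), their union contains no enforceable set.

(iii) For $i\ne j$ and $d\ge3$ we have $\mathcal H(e_i)=\mathcal H(e_j)=\mathcal H(e_i+e_j)=1$. Hence the affine spaces $\{x^i=r,\ x^j=r'\}$ are oblique. Apply Lemma 7 to all such spaces with $r$ and $r'$ rational. Within the given neighbourhood we obtain an enforceable set whose points have at most one rational coordinate.

The set of all points of $\mathbf R^d$ with at most one rational coordinate has topological dimension at most one (Hurewicz–Wallman [13, Chapter III]). By Theorem 2 our set contains a connected enforceable set, which by (ii) is not a single point. Its dimension is therefore exactly one. □

We have not found a closed formula for $\zeta$ when $d\ge4$. Nor have we decided whether $\lfloor(d-1)/2\rfloor$ is also the least Hausdorff dimension of an enforceable set when $d\ge5$.
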